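\documentclass{amsart}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\ind}[1]{\mathbf{1}_{\{#1\}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Select}{\mathsf{Select}}
\newcommand{\Sample}{\mathsf{Sample}}
\newcommand{\true}{\mathsf{true}}
\DeclareMathOperator{\expo}{Expo}
\DeclareMathOperator{\lap}{Lap}

\keywords{Report Noisy Max, Permute-and-Flip, Program Equivalence, Decidability}

\title[Deciding equivalence of noisy-max programs]{Equivalence is Decidable for Bounded Noisy-Max Programs with Exponential and Laplace Noise}
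\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Permute-and-flip is known to have the same output distribution as report noisy max with exponential noise. We give an algorithm that decides whether two mechanisms of this kind are equivalent, simultaneously for every number of outcomes, all real scores and all privacy budgets. It applies to programs that make a bounded number of selections. Each selection either calls the exponential mechanism on the full outcome set or maximizes a linear expression subject to linear tests, where each expression uses at most one exponential or Laplace noise variable of the outcome being examined. We also show that differential privacy is undecidable for the same programs, and that equivalence to report noisy max is undecidable for one-pass comparison programs that may overwrite nine noisy registers arbitrarily often.
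\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}
Many differentially private algorithms spend much of their budget on choosing among outcomes with confidential scores. The designer has a long list of mechanisms for this step: the Exponential Mechanism \cite{mt}, several versions of Report Noisy Max \cite{dr}, Permute-and-Flip \cite{paf}, the Sparse Vector algorithm and its variants \cite{dr,lyu}, and versions that also release noisy gaps \cite{gap}.

It is hard to tell by inspection which of these mechanisms are really different. Ding et al.~\cite{ding} proved that Permute-and-Flip has exactly the output distribution of Report Noisy Max with exponential noise. They also noted that the latter had earlier been mistaken for the Exponential Mechanism. An equivalence transfers every privacy and accuracy guarantee from one mechanism to the other, so both a missed equivalence and a false one are costly. Their proof was tailored to one pair of algorithms. Is there a method that settles every such question?

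The difficulty is that an equivalence is a statement about infinitely many integrals. It must hold for every number $k$ of outcomes and every score vector in $\R^k$. Decision procedures for programs with finitely many inputs \cite{bcjsv} do not reach such statements, and the noise is continuous, so the classical algorithms for probabilistic automata \cite{sch,tzeng} do not apply either.

In this paper, we answer the question for a language of \emph{selection programs}. Such a program makes a bounded number of selections. It can call the Exponential Mechanism on the full outcome set, and it can filter and maximize using rational linear expressions in the scores and in exponential or Laplace noise. Each expression may use at most one noise variable of the outcome being examined. The language expresses Permute-and-Flip, Report Noisy Max with either noise, and noisy top-$c$ and Sparse Vector (with gaps) for each fixed cutoff $c$. We prove three results.
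\begin{enumerate}
\item Equivalence of selection programs, over all $k$, all scores and all budgets, is decidable (Theorem \ref{thm:main}). The identity of \cite{ding} and the mistaken identity are two inputs to one algorithm. We make no claim that the algorithm is efficient.
\item The bound on the number of selections cannot simply be dropped. No algorithm can tell whether a one-pass program with nine noisy registers, which it can only compare and overwrite, is equivalent to Report Noisy Max (Theorem \ref{thm:reg}).
\item Differential privacy of selection programs is undecidable (Theorem \ref{thm:dp}). Thus recognizing a known mechanism can be fully automated in a language where checking privacy cannot.
\end{enumerate}

Section \ref{sec:prelim} defines the language. Section \ref{sec:decide} gives the decision procedure and Section \ref{sec:limits} proves the two impossibility results. Earlier work is discussed in Section \ref{sec:related} and open questions in Section \ref{sec:conc}.

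\section{Background}\label{sec:prelim}
There are $k\ge1$ outcomes, numbered $1,\dots,k$. A confidential dataset gives outcome $i$ a score $q_i\in\R$, scaled so that one person changes each score by at most $1$. A mechanism receives $q\in\R^k$, a budget $\varepsilon>0$, and a vector $t$ of public real parameters (such as thresholds) whose length does not depend on $k$.

\begin{definition}[Pure Differential Privacy \cite{dmns}]
A mechanism $M$, run with budget $\varepsilon$, is $\varepsilon$-differentially private if
$\PP[M(q,t)\in S]\le e^{\varepsilon}\,\PP[M(q',t)\in S]$
for all $k$ and $t$, all $q,q'\in\R^k$ with $\|q-q'\|_\infty\le1$, and all measurable $S$.
\end{definition}

We write $\expo(\varepsilon)$ for the distribution with density $\varepsilon e^{-\varepsilon x}\ind{x\ge0}$ and $\lap(1/\varepsilon)$ for the one with density $\frac\varepsilon2e^{-\varepsilon|x|}$. A program has a fixed number $m$ of \emph{noise slots}, each declared to have one of these two distributions. It draws independent variables $Z_{i,a}$ for $0\le i\le k$ and $1\le a\le m$, where $Z_{i,a}$ has the distribution of slot $a$. Row $i\ge1$ belongs to outcome $i$, and row $0$ is global.

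An outcome chosen by an earlier instruction is called a \emph{pointer}. The \emph{retained values} are the parameters $t$, the global noise, and the score and noise row of each pointer. The program examines an outcome $i$ by means of the following expressions.
\begin{itemize}
\item A \emph{term} is a rational linear combination of the retained values, $q_i$, and at most one of $Z_{i,1},\dots,Z_{i,m}$.
\item A \emph{test} has the form $\tau\ge0$ for a term $\tau$, or $i<j$ or $i=j$ for a pointer $j$.
\item A \emph{guard} consists of a finite list of tests and a deterministic finite automaton. The automaton reads the vector of test results for $i=1,\dots,k$ in turn. The guard \emph{admits} $i$ if the automaton is in an accepting state after the $i$th vector.
\end{itemize}
Every Boolean combination of tests is a guard, and so is every Boolean combination of guards.

\begin{definition}[Selection Program]\label{def:prog}
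A selection program is a finite tree, executed from the root, whose internal nodes carry one of two instructions.
\begin{itemize}
\item $\Select(\varphi,\tau)$, for a guard $\varphi$ and a term $\tau$. If $\varphi$ admits no outcome, the instruction fails and execution moves to one child. Otherwise the admitted outcome with the largest value of $\tau$ becomes a pointer, with ties going to the smallest index, and execution moves to the other child.
\item $\Sample(c)$, for $c\in\Q$. Using fresh randomness, outcome $j$ becomes a pointer with probability $e^{c\varepsilon q_j}/\sum_{i=1}^ke^{c\varepsilon q_i}$.
\end{itemize}
A leaf returns a constant label, a list of sets of outcomes (each the set admitted by some guard), and a list of rational linear combinations of retained values. Two programs are \emph{equivalent} if their output distributions agree for all $k,q,t$ and $\varepsilon$.
\end{definition}

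A pointer $j$ is returned as the set admitted by $i=j$. A $\Select$ whose guard does not depend on $i$ acts as an if-statement on the retained values, and guards such as $(i=j)\wedge(i<j')$ compare pointers. For exponential slots and positive integers $a,b$, the test $aZ_{0,1}-bZ_{0,2}\ge0$ is a coin with bias $a/(a+b)$. The standard mechanisms are written as follows.
\begin{enumerate}
\item \textbf{Report Noisy Max} is $\Select(\true,\,q_i+2Z_{i,1})$, with an exponential or a Laplace slot. Repeating it $c$ times while excluding the earlier pointers gives noisy top-$c$. The gaps are linear combinations of retained values.
\item The \textbf{Exponential Mechanism} is $\Sample(1/2)$.
\item \textbf{Sparse Vector} with cutoff one is $\Select(q_i+4Z_{i,1}-t-2Z_{0,1}\ge0,\;0)$ with a Laplace slot. For a larger fixed cutoff, one rescales the noise and repeats the instruction on the outcomes after the last pointer.
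\item \textbf{Permute-and-Flip} gives outcome $i$ a coin with bias $e^{\varepsilon(q_i-\max_jq_j)/2}$ and returns the first head in a random order. Algorithm \ref{alg:paf} uses one slot for the coins and one for the order, much like the first intermediate algorithm of \cite{ding}.
\end{enumerate}

\begin{algorithm}[ht]
\DontPrintSemicolon
\KwIn{Scores $q_1,\dots,q_k$ and budget $\varepsilon$; both slots are exponential}
$j\gets\Select(\true,\;q_i)$\;
$j'\gets\Select(q_i+2Z_{i,1}-q_j\ge0,\;Z_{i,2})$\;
\Return $j'$
\caption{Permute-and-Flip as a selection program}\label{alg:paf}
\end{algorithm}

\section{The Decision Procedure}\label{sec:decide}
Fix two selection programs $A$ and $B$. Through a series of reductions, we turn their equivalence into the vanishing of a single power series, whose $k$th coefficient measures their disagreement on $k$ outcomes. We then compute a differential equation for this series, which tells us how many coefficients have to be checked.

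Terms have no additive constants. Hence a run on $(q,t,\varepsilon)$ is distributed as a run on $(\varepsilon q,\varepsilon t,1)$ whose real outputs are divided by $\varepsilon$. We therefore set $\varepsilon=1$ throughout this section.

The first step replaces the two programs by one, which estimates a squared distance between them.

\begin{lemma}\label{lem:dist}
One can construct a selection program $C$, with rational labels and some additional parameters, whose expected label $\Phi_k(q,t)$ is always nonnegative. For each $k$, the function $\Phi_k$ is identically zero if and only if $A$ and $B$ have the same output distribution on all inputs with $k$ outcomes.
\end{lemma}
\begin{proof}
The \emph{discrete part} of an output consists of its label, its list of sets, and the length of its list of reals. The \emph{real part} is the list of reals, padded with zeros to a common length $r$. Let $\theta\in\R^r$ be new parameters. Let $F_A(o,\theta)$ be the probability that $A$ has discrete part $o$ and real part at most $\theta$ in every coordinate, and define $F_B$ likewise. These functions determine the output distributions.

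The program $C$ runs two copies $A,A'$ of the first program and two copies $B,B'$ of the second, on disjoint noise slots. For two runs $X,Y$, let $I(X,Y)$ indicate that their discrete parts are equal and both real parts are at most $\theta$. Further $\Select$ instructions compute these indicators, since two guards admit the same set exactly when their exclusive-or admits nothing. The program returns the label $I(A,A')-2I(A,B)+I(B,B')$. The four runs are independent, so the expected label is
\[
\sum_o\bigl(F_A(o,\theta)-F_B(o,\theta)\bigr)^2 .
\]
We regard $\theta$ as part of $t$ from now on.
\end{proof}

The result of a $\Sample$ instruction does not depend on the earlier steps. We may therefore execute all the $\Sample$ nodes of $C$ at the root and use their results when they are needed. We add one $\Sample(0)$ so that every run has a pointer. Let $c_1,\dots,c_e$ be the constants of these instructions, and clear their denominators by setting
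\[
\Psi_k(q,t)=\Phi_k(q,t)\prod_{l=1}^{e}\sum_{i=1}^k\exp(c_lq_i).
\]
This function is nonnegative and has the same zeros as $\Phi_k$.

Although $C$ draws $m(k+1)$ noise variables, we can write $\Psi_k$ using integrals whose dimension does not grow with $k$. Call a function of finitely many real variables \emph{basic} if it is a polynomial, with rational coefficients, in expressions $e^{-|\ell|}$ and $\ind{\ell\ge0}$, where each $\ell$ is a rational linear form. Basic functions are bounded. They are closed under sums, products and rational linear substitutions.

\begin{lemma}\label{lem:normal}
One can compute a finite list of \emph{patterns}, independent of $k$, with the following property. Each pattern has an integer $h\ge1$, a linear form $\lambda$, rational vectors $\alpha,\beta$, and square matrices $K_1(x),\dots,K_h(x)$ and $G_0(x,y),\dots,G_h(x,y)$ with basic entries, and
\begin{equation}\label{eq:normal}
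\Psi_k(q,t)=\sum_{\text{patterns}}\ \sum_{1\le i_1<\dots<i_h\le k}e^{\lambda(q_{i_1},\dots,q_{i_h})}\;\E_z\bigl[\alpha^{\top}M_1M_2\cdots M_k\,\beta\bigr].
\end{equation}
Here $z$ has $m(h+1)$ independent $\lap(1)$ coordinates, $x=(t,z,q_{i_1},\dots,q_{i_h})$, and, with $i_0=0$ and $i_{h+1}=k+1$,
\[
M_i=\begin{cases}K_g(x)&\text{if }i=i_g,\\ G_g(x,q_i)&\text{if }i_g<i<i_{g+1}.\end{cases}
\]
\end{lemma}
\begin{proof}
A pattern specifies a leaf of $C$ and the relative order, with ties, of the pointers on the path to that leaf. Let $h$ be the number of distinct pointers. Together with positions $i_1<\dots<i_h$, the pattern prescribes the value of every pointer. The $\Sample$ instructions produce their prescribed values $j_1,\dots,j_e$ with probability $e^\lambda$ divided by the product that we cleared, where $\lambda=\sum_lc_lq_{j_l}$.

Suppose that they do, and evaluate all guards and terms on the path using the prescribed pointers. By induction along the path, the run reaches the leaf with exactly these pointers if and only if two conditions hold.
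\begin{itemize}
\item Each $\Select$ that should fail admits no outcome.
\item Each $\Select(\varphi,\tau)$ that should produce $j$ admits $j$, and every admitted $i$ satisfies $\tau(i)\le\tau(j)$, strictly if $i<j$.
\end{itemize}
Let $z$ consist of the noise rows $0,i_1,\dots,i_h$. Then $\tau(j)$ is a linear form in $x$, so $\tau(i)-\tau(j)$ involves only $x$, $q_i$ and at most one noise variable of $i$. Both conditions are therefore checked by a single finite automaton that reads the results of finitely many tests for $i=1,\dots,k$. It is the product of the automata of the guards, with an absorbing rejecting state.

Given $z$, the vectors read at different positions are independent. The probability of avoiding rejection is thus given by the product of the expected transition matrices. At position $i_g$ the vector is determined by signs of linear forms in $x$, which gives a matrix $K_g(x)$ with basic entries.

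Now let $i_g<i<i_{g+1}$ and $y=q_i$. The index tests are determined by $g$. Each other test is either a sign condition on a linear form in $(x,y)$ or a comparison of one $Z_{i,a}$ with such a form. The probability of a given vector of results is therefore a product of indicators and, for each slot $a$, the probability that $Z_{i,a}$ lies above certain forms and below certain others. The exponential and Laplace distribution functions, evaluated at a form $\ell$, are
\[
\ind{\ell\ge0}\bigl(1-e^{-|\ell|}\bigr)\qquad\text{and}\qquad\tfrac12+\bigl(\ind{\ell\ge0}-\tfrac12\bigr)\bigl(1-e^{-|\ell|}\bigr).
\]
After splitting into cases according to the order of the forms, we see that the expected transition matrix $G_g(x,y)$ has basic entries.

Let $\alpha$ be the indicator of the initial state. Let $\beta$ be the label of the leaf times the indicator of the non-rejecting states. Finally, each exponential coordinate $z_l$ of $z$ can be replaced by a Laplace coordinate if we multiply $K_1$ by the density ratio $2\cdot\ind{z_l\ge0}$.
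\end{proof}

The score vector still has unbounded dimension. Our next step shows that a counterexample never needs many \emph{distinct} scores. The reason is that each $G_g$ is a piecewise exponential sum in $y$ with a bounded number of pieces.

\begin{lemma}\label{lem:few}
One can compute an integer $d$ such that, for every $k$ and $t$, if $\Psi_k(\cdot,t)$ is not identically zero, then it is nonzero at a vector with fewer than $d$ distinct entries.
\end{lemma}
\begin{proof}
Let $s$ be the largest $h$ among the patterns. Let $b$ be the number of linear forms that occur in the matrices $G_g$ and depend on $y$. For a fixed pattern and a fixed $x$, these forms vanish at no more than $b$ values of $y$, which we call breakpoints. On an interval without breakpoints, each entry of $G_g(x,\cdot)$ is a linear combination of the functions $e^{\mu y}$, $\mu\in\Lambda$. Here $\Lambda$ is a computable finite set that does not depend on $x$: it consists of $0$ and, for each monomial, all signed sums of the $y$-coefficients in its exponential factors. Put $n=|\Lambda|$ and $d=(s+b+1)(n+1)$.

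Take a vector at which $\Psi_k(\cdot,t)$ is nonzero, and let $Y$ be the set of its entries. Among the vectors in $Y^k$ at which $\Psi_k(\cdot,t)$ is nonzero, let $q$ have the smallest sum of entries. Suppose that $q$ has at least $d$ distinct entries. Sort $d$ of them and split them into $s+b+1$ consecutive blocks $v_{r,0}<\dots<v_{r,n}$, indexed by $r$.

By Rolle's theorem, a nonzero combination of $n$ distinct real exponentials has at most $n-1$ real zeros. So the matrix $(e^{\mu v_{r,l}})_{\mu\in\Lambda,\,0\le l<n}$ is invertible, and there are real numbers $\gamma_{r,l}$ with $\gamma_{r,n}=1$ and
\begin{equation}\label{eq:kill}
\sum_{l=0}^n\gamma_{r,l}\,e^{\mu v_{r,l}}=0\qquad\text{for all }\mu\in\Lambda.
\end{equation}
For each block choose a position $p_r$ with $q_{p_r}=v_{r,n}$. For $\mathbf l=(l_r)_r$, let $q^{\mathbf l}$ be $q$ with each entry $p_r$ changed to $v_{r,l_r}$. Consider
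\[
\Sigma=\sum_{\mathbf l}\Bigl(\prod_r\gamma_{r,l_r}\Bigr)\Psi_k(q^{\mathbf l},t).
\]
Every $q^{\mathbf l}$ other than $q$ lies in $Y^k$ and has a smaller sum. Hence $\Sigma=\Psi_k(q,t)\ne0$.

On the other hand, substitute \eqref{eq:normal} into $\Sigma$. Fix a pattern, positions $i_1,\dots,i_h$, a value of $z$, and the choices $l_r$ for those blocks whose position $p_r$ is among $i_1,\dots,i_h$. This fixes $x$ and $\lambda$. At least $b+1$ blocks remain, and each affects only its own factor $M_{p_r}$. Summing over the remaining choices replaces each of these factors by a matrix $\sum_l\gamma_{r,l}G_g(x,v_{r,l})$. The intervals $[v_{r,0},v_{r,n}]$ are disjoint, so one of the remaining blocks has no breakpoint in its interval. By \eqref{eq:kill}, its factor is the zero matrix. Thus $\Sigma=0$, a contradiction.
\end{proof}

We can now average over the scores using a fixed number of variables. Some care is needed, because two programs might differ only on a set of measure zero, such as the inputs where a score equals a threshold. Below, all series in $\zeta$ are formal, and expectations and integrals are taken coefficient by coefficient.

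\begin{lemma}\label{lem:series}
One can compute an integer $N$ and polynomials $P,Q\in\Q[u_1,\dots,u_N,\zeta]$ with $Q(u,0)=1$ such that the series
\begin{equation}\label{eq:series}
F(\zeta)=\sum_{k\ge0}S_k\zeta^k=\int_{[0,1]^N}\frac{P(u,\zeta)}{Q(u,\zeta)}\,du
\end{equation}
has $S_0=0$ and, for $k\ge1$, has $S_k=0$ if and only if $\Psi_k$ is identically zero.
\end{lemma}
\begin{proof}
For $y\in\R^d$, let $\rho(y)=\exp(-\|y\|_1\sum_l|c_l|)$ and
\[
T_k(y,t)=\rho(y)\sum_{w\in\{1,\dots,d\}^k}\Psi_k\bigl((y_{w_1},\dots,y_{w_k}),t\bigr).
\]
All summands are nonnegative. By Lemma \ref{lem:few}, $T_k$ is identically zero exactly when $\Psi_k$ is.

\emph{Summing over $k$.} In \eqref{eq:normal}, fix a pattern and the letters $a_g=w_{i_g}$ at the pointers, so that $x=(t,z,y_{a_1},\dots,y_{a_h})$. Summing over the letter at any other position turns its factor into $H_g=\sum_{a=1}^dG_g(x,y_a)$. Summing next over the numbers of positions before, between and after the pointers shows that $\sum_{k\ge1}T_k\zeta^k$ equals
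\[
\sum_{\text{patterns}}\ \sum_{a_1,\dots,a_h}\E_z\Bigl[\rho\,e^{\lambda}\zeta^h\,\alpha^\top(I-\zeta H_0)^{-1}K_1(I-\zeta H_1)^{-1}\cdots K_h(I-\zeta H_h)^{-1}\beta\Bigr].
\]
The factor $\rho e^\lambda$ is basic, because $e^{\ell-|\ell|}=\ind{\ell\ge0}+(1-\ind{\ell\ge0})e^{-|2\ell|}$. Pad the vectors $z$ to a common length, apply Cramer's rule, and take a common denominator. We obtain
\begin{equation}\label{eq:ratio}
\sum_{k\ge1}T_k(y,t)\,\zeta^k=\E_z\bigl[\widetilde P/\widetilde Q\bigr],
\end{equation}
where $\widetilde P$ and $\widetilde Q$ are polynomials in $\zeta$ whose coefficients are basic functions of $(y,t,z)$, and $\widetilde Q$ has constant term $1$. In particular, every $T_k$ is the expectation of a basic function built from one finite set $\mathcal L$ of forms that does not depend on $k$.

\emph{Averaging over $(y,t)$.} Let $\mathcal L_0$ contain the forms in $\mathcal L$ that do not involve $z$. A \emph{flat} is the common zero set, in $(y,t)$-space, of a possibly empty subset of $\mathcal L_0$. For each flat $V$ choose a rational square matrix $E_V$ with image $V$. Let $\xi$ have independent $\lap(1)$ coordinates, and define $S_0=0$ and
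\[
S_k=\sum_V\E_\xi\bigl[T_k(E_V\xi)\bigr]\qquad(k\ge1).
\]
If $T_k$ is identically zero, then $S_k=0$. Conversely, suppose that $T_k(v)>0$. Let $V$ be the flat defined by the forms of $\mathcal L_0$ that vanish at $v$. As $v'\to v$ within $V$, the indicators of the forms in $\mathcal L_0$ eventually take their values at $v$. For almost every $z$, the other forms are nonzero at $(v,z)$, so their indicators do the same. By bounded convergence, the restriction of $T_k$ to $V$ is continuous at $v$. It is therefore positive on a neighborhood of $v$ in $V$. The vector $E_V\xi$ falls in this neighborhood with positive probability, so $S_k>0$.

\emph{Passing to the cube.} By \eqref{eq:ratio}, $F$ is a finite sum of expectations of ratios of the same kind, over the vector $(\xi,z)\in\R^N$ of independent Laplace variables. Consider the forms that occur in these ratios, together with the $N$ coordinate forms. The zero sets of the nonzero forms cut $\R^N$ into pointed rational cones. Triangulate these into simplicial cones, and scale the generators $r_1,\dots,r_N$ of each cone so that every form is an integer on them. On the interior of such a cone, substitute
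\[
(\xi,z)=\sum_{l=1}^N(-\ln u_l)\,r_l,\qquad u\in(0,1)^N.
\]
Each indicator becomes a constant, and $e^{-|\ell|}$ becomes the monomial $\prod_lu_l^{|\ell(r_l)|}$. The Laplace density times the Jacobian becomes $2^{-N}|\det(r_1,\dots,r_N)|\prod_lu_l^{\|r_l\|_1-1}$. This is a polynomial, since each $r_l$ is a nonzero integer vector. Adding the resulting fractions over all flats and cones gives \eqref{eq:series}.
\end{proof}

Each $S_k$ is the integral of a known rational polynomial over the cube, so it is a rational number that we can compute. It remains to bound the first $k$ at which $S_k$ could be nonzero. The next lemma is an instance of creative telescoping \cite{zeil}. Its counting argument is due to Lipshitz \cite{lip}, and the multiplication by a monomial is analogous to a device of Wegschaider \cite{weg}. We include the proof to account for the boundary of the cube.

\begin{lemma}\label{lem:ode}
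For any series $F$ of the form \eqref{eq:series} with $Q(u,0)=1$, one can compute a nonzero operator $L=\sum_{a,b}\eta_{ab}\,\zeta^a\partial_\zeta^b$, with finitely many rational coefficients $\eta_{ab}$, such that $LF=0$.
\end{lemma}
\begin{proof}
We use induction on $N$. Let $R=P/Q$, and let $\delta$ bound the total degrees of $P$ and $Q$. For a multi-index $\gamma$ and $a+b+|\gamma|\le n$, the function $\zeta^a\partial_\zeta^b\partial_u^\gamma R$ is a polynomial of degree at most $\delta(n+1)+n$ divided by $Q^{n+1}$. There are $\binom{n+N+2}{N+2}$ such expressions, and they lie in a rational vector space of dimension $O(n^{N+1})$. By increasing $n$ and solving linear equations, we therefore find a relation
\begin{equation}\label{eq:tel}
\sum_\gamma\partial_u^\gamma L_\gamma R=0,
\end{equation}
where the $L_\gamma$ are operators in $\zeta$ and $\partial_\zeta$ only, not all zero. If $N=0$, we are done.

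Otherwise choose $\kappa$ with $L_\kappa\ne0$ and $|\kappa|$ as small as possible. Multiply \eqref{eq:tel} by $u^\kappa$ and integrate over the cube. Integration by parts turns the summand for $\gamma$ into
\[
(-1)^{|\gamma|}\int_{[0,1]^N}(\partial_u^\gamma u^\kappa)\,L_\gamma R\,du
\]
plus integrals over facets of the cube. The derivative $\partial_u^\gamma u^\kappa$ is zero unless $\gamma\le\kappa$ in every coordinate. By the choice of $\kappa$, only $\gamma=\kappa$ contributes, and its contribution is $\pm\kappa!\,L_\kappa F$.

So $L_\kappa F$ is a sum of integrals over facets. Each integrand is a rational function whose denominator is a power of $Q$ restricted to that facet, and hence equals $1$ at $\zeta=0$. Identifying every facet with $[0,1]^{N-1}$ and adding, we find that $L_\kappa F$ has the form \eqref{eq:series} in dimension $N-1$. By induction we can compute $L'\ne0$ with $L'L_\kappa F=0$. The operator $L=L'L_\kappa$ is nonzero, since its leading coefficient is the product of the two leading coefficients.
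\end{proof}

Combining Lemmas \ref{lem:dist}--\ref{lem:ode} gives our main result.

\begin{theorem}\label{thm:main}
There is an algorithm that, given two selection programs (Definition \ref{def:prog}), decides whether they have the same output distribution for every number of outcomes, all real scores and parameters, and all $\varepsilon>0$. If they do not, it finds the smallest number of outcomes on which they differ.
\end{theorem}
\begin{proof}
By Lemmas \ref{lem:dist} and \ref{lem:series}, the programs agree on $k$ outcomes exactly when $S_k=0$. Compute $L$ as in Lemma \ref{lem:ode}. Let $\nu$ be the smallest value of $a-b$ with $\eta_{ab}\ne0$, and put
\[
J(n)=\sum_{a-b=\nu}\eta_{ab}\;n(n-1)\cdots(n-b+1).
\]
The summands have different degrees, so $J$ is a nonzero polynomial. If $S_k\zeta^k$ is the first nonzero term of $F$, then the coefficient of $\zeta^{k+\nu}$ in $LF$ is $J(k)S_k$, and so $J(k)=0$. The algorithm computes the positive integer roots of $J$ and evaluates $S_k$ at each of them. If all these values are zero, the programs are equivalent. Otherwise, the smallest root $k$ with $S_k\ne0$ is the smallest number of outcomes on which they differ.
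\end{proof}

Several other properties of a selection program are equivalences, and so they are decidable too. To test whether an output is distributed independently of the scores, compare with the program in which all scores are replaced by $0$. To test whether two parts of the output are independent on every input, compare with the program that takes them from two separate runs. To test shift invariance, compare with the program that adds a new parameter to every score.

\section{The Limits}\label{sec:limits}
A selection program retains a bounded number of noisy values over its whole run. We now allow a bounded number \emph{at a time}, in an otherwise very weak model.

\begin{definition}[Register Program]
A register program has finitely many control states, real registers (initially $0$) and index registers. It visits the outcomes once, in order. At outcome $i$ it flips a fair coin and forms a fixed number of fresh values, each of the form $Z$ or $q_i+Z$ with its own $Z\sim\expo(\varepsilon)$. It compares each fresh value with each real register. The state, the coin and these comparisons determine the next state and the writes to be made. A write copies a fresh value or a real register into a real register, or copies $i$ into an index register. At the end, the program uses its state, one more coin and the order of its real registers to choose an index register, and returns its content.
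\end{definition}

If such a program writes at no more than a known number of outcomes, it can be expressed as a selection program. A guard runs the control from the last write, a $\Select$ with term $0$ finds the next write, and further $\Select$ instructions identify the transition taken there. The coins are signs of Laplace variables. Theorem \ref{thm:main} therefore covers this case.

Without a bound on the writes, comparisons of noise can check in expectation that two unbounded integers are equal. A \emph{tester} consists of three registers $X$, $\mathit{Lo}$ and $\mathit{Hi}$. It acts on a sign $\sigma\in\{-1,0,1\}$, kept in the control state, through three operations.
\begin{itemize}
\item \emph{Open}: copy one fresh value $Z$ into all three registers.
\item \emph{Tick}: take a fresh value $Z$. If $Z<\mathit{Lo}$, set $\mathit{Lo}\gets Z$ and multiply $\sigma$ by $-1$. If $Z>\mathit{Hi}$, set $\mathit{Hi}\gets Z$ and multiply $\sigma$ by $1$. Otherwise multiply $\sigma$ by $0$.
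\item \emph{Rewind}: copy $X$ into $\mathit{Lo}$ and $\mathit{Hi}$.
\end{itemize}

\begin{lemma}\label{lem:tester}
Suppose that a tester is opened, ticked $n$ times, rewound, and ticked $n'$ times. The expected product of its multipliers is $0$ if $n\ne n'$, and is $1/((2n+1)\,n!^2)$ if $n=n'$.
\end{lemma}
\begin{proof}
Only comparisons are used, so we may take the fresh values to be uniform on $[0,1]$. Condition on $X=x$. The first $n$ multipliers are all nonzero exactly when the values below $x$ arrive in decreasing order and the values above $x$ arrive in increasing order. The probability that this happens, with a specified set of $j$ ticks falling below $x$, is $\frac{x^j}{j!}\cdot\frac{(1-x)^{n-j}}{(n-j)!}$. The conditional expectation of the product of these multipliers is therefore
\[
\sum_{j=0}^n(-1)^j\binom nj\frac{x^j(1-x)^{n-j}}{j!\,(n-j)!}=\frac1{n!^2}\,\frac{d^n}{dx^n}\bigl[x^n(1-x)^n\bigr]=\frac{P_n(1-2x)}{n!}.
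\]
Here $P_n$ is the Legendre polynomial, and we used Leibniz's rule and Rodrigues' formula. Given $x$, the ticks after the rewind are independent of those before it, and they satisfy the same formula with $n'$. The claim follows from the orthogonality relation $\int_0^1P_n(1-2x)P_{n'}(1-2x)\,dx=\ind{n=n'}/(2n+1)$.
\end{proof}

We use two testers to check a guessed computation. Conway \cite{conway} proved that the following problem is undecidable: given a map $g$ of the positive integers such that $g(n)/n$ is periodic, and a positive integer $n_0$, does the orbit $n_0,g(n_0),g(g(n_0)),\dots$ contain $1$? If the period is $p$, then for $1\le r\le p$ and $l\ge0$ we have $g(pl+r)=a_rl+b_r$, where $b_r=g(r)$ and $a_r=g(p+r)-g(r)$ are positive integers.

Algorithm \ref{alg:guess} guesses this orbit. It performs one operation or coin flip per outcome, so it needs only a finite control and six registers. It idles after it stops. If the outcomes run out before it stops, we set $\sigma=0$.

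\begin{algorithm}[ht]
\DontPrintSemicolon
$\sigma\gets1$; open tester $T$ and tick it $n_0$ times\;
\While{true}{
 Rewind $T$\;
 Use coins to choose $r\in\{0,1,\dots,p\}$, each with positive probability\;
 \lIf{$r=0$}{tick $T$ once and \textbf{stop}}
 Open tester $T'$; tick $T$ $r$ times and $T'$ $b_r$ times\;
 \lWhile{a coin lands heads}{tick $T$ $p$ times and $T'$ $a_r$ times}
 Exchange the names of $T$ and $T'$\;
}
\caption{Guessing an orbit of $g$}\label{alg:guess}
\end{algorithm}

\begin{lemma}\label{lem:orbit}
If the orbit of $n_0$ avoids $1$, then the final sign of Algorithm \ref{alg:guess} has $\E[\sigma]=0$ for every $k$. Otherwise $\E[\sigma]>0$ for all sufficiently large $k$.
\end{lemma}
\begin{proof}
The sequence of operations depends only on the coins. Condition on coins for which the algorithm stops within $k$ steps. Each use of a tester, from one opening to the next, has the form in Lemma \ref{lem:tester}, and different uses draw disjoint fresh values. So the conditional expectation of $\sigma$ is positive if every use has equal tick counts before and after its rewind, and it is zero otherwise.

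The first use has $n_0$ ticks before its rewind. If a use other than the last has $pl+r$ ticks after its rewind, then the next use has $g(pl+r)$ ticks before its rewind. The last use has one tick after its rewind. Thus all counts match exactly when the guesses follow the orbit of $n_0$ and end at $1$. If the orbit contains $1$, these guesses have positive probability once $k$ is large enough.
\end{proof}

It remains to hide this sign inside Report Noisy Max.

\begin{theorem}\label{thm:reg}
No algorithm decides whether a register program with nine real registers is equivalent to Report Noisy Max with $\expo(\varepsilon)$ noise.
\end{theorem}
\begin{proof}
Run Algorithm \ref{alg:guess}. In parallel, using separate noise, store two independent noisy scores $q_1+Z$ and $q_1+Z'$ for outcome $1$. In the ninth register keep the largest noisy score among outcomes $2,\dots,k$, and record its index. At the end, give outcome $1$ the larger of its two noisy scores if $\sigma=1$, the smaller if $\sigma=-1$, and one chosen by a fair coin if $\sigma=0$. Return the outcome with the largest noisy score.

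The larger of the two scores is used with probability $(1+\E[\sigma])/2$, independently of all the noisy scores. If $\E[\sigma]=0$, then outcome $1$ receives a uniformly chosen one of two independent copies of $q_1+\expo(\varepsilon)$. The output is then that of Report Noisy Max.

Suppose instead that $\E[\sigma]>0$ for some $k\ge2$, and let $q=0$. By symmetry, outcome $1$ wins with probability $\frac2{k+1}$ when it uses the larger score and $\frac2{k(k+1)}$ when it uses the smaller. The average of these is $1/k$. So outcome $1$ wins with probability greater than $1/k$, whereas Report Noisy Max is uniform on this input. By Lemma \ref{lem:orbit}, the two mechanisms are equivalent if and only if the orbit of $n_0$ avoids $1$.
\end{proof}

The instances whose orbit contains $1$ can be enumerated, so the remaining instances cannot. Hence any sound proof system with mechanically checkable proofs fails to recognize some register program that is equivalent to Report Noisy Max.

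Finally, we return to selection programs. Privacy asks for an inequality between output probabilities where equivalence asks for an equality, and this change makes the problem undecidable.

\begin{theorem}\label{thm:dp}
No algorithm distinguishes the selection programs that are $\varepsilon$-differentially private for every $\varepsilon>0$ from those that are $\varepsilon$-differentially private for no $\varepsilon>0$.
\end{theorem}
\begin{proof}
It is undecidable whether a polynomial $R$ with integer coefficients, in variables $j_1,\dots,j_r$, has a root in the positive integers \cite{mat}. Let $f=1-2R^2$. At an integer point, $f$ is positive exactly when $R$ vanishes. Let $n$ be the degree of $f$ and $W$ the sum of the absolute values of its coefficients.

The program draws uniform pointers $j=(j_1,\dots,j_r)$ with $\Sample(0)$. A further uniform pointer is at most $j_l$ with probability $j_l/k$, and equals $j_1$ with probability $1/k$, so coins with these biases are available. The program picks a monomial of $f$ with probability equal to the absolute value of its coefficient divided by $2W$, and picks none with probability $1/2$. It tosses a coin of bias $j_l/k$ for each factor $j_l$ of the monomial, and then coins of bias $1/k$ until it has tossed $n$ coins. If it picked a monomial and all coins are heads, it sets $\sigma$ to the sign of the coefficient. Otherwise $\sigma=0$. Then
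\[
\kappa:=\E[\sigma\mid j]=\frac{f(j)}{2Wk^n}\in\bigl[-\tfrac12,\tfrac12\bigr].
\]

Next the program points to outcome $1$ with $\Select(\true,0)$. It obtains two bits $b_1,b_2$ from the test $q_1+Z\ge0$, using a new global exponential variable $Z$ for each. It returns $j$ together with a bit that is $1$ with probability $b_1(1+\sigma b_2)/4$. Put $x=\varepsilon q_1$ and $u=\min\{1,e^x\}$. Given $j$, the returned bit is $1$ with probability
\[
\pi(x)=u(1+\kappa u)/4<1/2 .
\]
This function is continuous and is constant for $x\ge0$. For $x<0$ it satisfies
\[
(\ln\pi)'(x)=1+\frac{\kappa u}{1+\kappa u}.
\]

If $R$ has no root in the positive integers, then $\kappa\le0$ for all $k$ and $j$. So $0\le(\ln\pi)'\le1$, and $|(\ln(1-\pi))'|\le1$ because $\pi<1/2$. The distribution of $j$ does not depend on $q$, so the program is $\varepsilon$-differentially private for every $\varepsilon$. If $j$ is such a root, take $k\ge\max_lj_l$. Then $\kappa>0$, so $\pi(0)>e^\varepsilon\pi(-\varepsilon)$. Changing $q_1$ from $-1$ to $0$ therefore violates privacy, for every $\varepsilon$.
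\end{proof}

\section{Related Work}\label{sec:related}
Our starting point is the identity of Ding et al.~\cite{ding}, whose proof uses the memorylessness of exponential noise. Theorem \ref{thm:main} needs no such insight into the pair of programs at hand. In exchange, it gives no probabilistic explanation of the identities that it confirms.

Automated reasoning about these mechanisms has concentrated on privacy. Tools such as CheckDP \cite{checkdp} search for proofs and counterexamples, without a guarantee of finding either. Barthe et al.~\cite{bcjsv} showed that privacy is undecidable for a general language with loops, and decidable for a class of programs with finitely many inputs and outputs. Their symbolic output probabilities can also be used to compare two programs, but only on a fixed finite set of inputs.

Chadha, Sistla and Viswanathan \cite{csv}, later with Bhusal \cite{csvb}, studied automata with noisy registers that read arbitrarily many real inputs. For automata whose outputs reveal the branch taken, they decide whether there is a constant $c$ such that the automaton is $c\varepsilon$-private for all $\varepsilon$. Our register programs are modeled on their automata, but can keep their branches hidden, as Report Noisy Max does. Chistikov et al.~\cite{bigo} proved undecidability for a ratio problem on labelled Markov chains that is closely related to pure privacy. The point of Theorem \ref{thm:dp} is that it holds for programs whose equivalence we can decide.

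Equivalence of finite weighted and probabilistic automata is decidable by results of Sch\"utzenberger \cite{sch} and Tzeng \cite{tzeng}. Boja\'nczyk, Klin and Moerman \cite{bkm} extended this to weighted automata whose registers store and compare ordered input values. Theorem \ref{thm:reg} shows that decidability is lost when the registers may store continuous noise.

Testing equivalence through a squared distance, as in Lemma \ref{lem:dist}, is a known idea \cite{cmr}. The closest argument to ours in outline is that of Barthe, Jacomme and Kremer \cite{bjk}. They decide equivalence of probabilistic programs over all extensions of a finite field by showing that such a distance satisfies a linear recurrence. In our setting, Lemmas \ref{lem:normal}--\ref{lem:series} remove the unbounded number of real scores and noise variables, after which the methods of \cite{lip,zeil} apply.

\section{Conclusions}\label{sec:conc}
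We showed that an algorithm can decide whether two selection programs have the same output distribution on inputs of every length. We also showed that no algorithm decides the privacy of these programs, and that none decides equivalence when noisy registers can be overwritten arbitrarily often.

Some natural mechanisms are outside our language. We do not treat Gumbel noise as a value, the Exponential Mechanism on a subset of the outcomes, or terms that combine two noise variables of the outcome being examined. These produce functions that need not be basic, and it is open whether equivalence remains decidable with them. We have also neither bounded the running time of our procedure nor implemented it. Its complexity, and the smallest number of registers that makes equivalence undecidable, remain to be determined.

\begin{thebibliography}{99}
\bibitem{bcjsv} G.~Barthe, R.~Chadha, V.~Jagannath, A.~P. Sistla, and M.~Viswanathan. Deciding differential privacy for programs with finite inputs and outputs. In \emph{LICS}, 2020.
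\bibitem{bjk} G.~Barthe, C.~Jacomme, and S.~Kremer. Universal equivalence and majority of probabilistic programs over finite fields. In \emph{LICS}, 2020.
\bibitem{bkm} M.~Boja\'nczyk, B.~Klin, and J.~Moerman. Orbit-finite-dimensional vector spaces and weighted register automata. In \emph{LICS}, 2021.
\bibitem{csv} R.~Chadha, A.~P. Sistla, and M.~Viswanathan. On linear time decidability of differential privacy for programs with unbounded inputs. In \emph{LICS}, 2021.
\bibitem{csvb} R.~Chadha, A.~P. Sistla, M.~Viswanathan, and B.~Bhusal. Deciding differential privacy of online algorithms with multiple variables. In \emph{CCS}, 2023.
\bibitem{bigo} D.~Chistikov, S.~Kiefer, A.~S. Murawski, and D.~Purser. The big-O problem for labelled Markov chains and weighted automata. In \emph{CONCUR}, 2020.
\bibitem{conway} J.~H. Conway. Unpredictable iterations. In \emph{Proceedings of the 1972 Number Theory Conference}, pages 49--52. University of Colorado, Boulder, 1972.
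\bibitem{cmr} C.~Cortes, M.~Mohri, and A.~Rastogi. $L_p$ distance and equivalence of probabilistic automata. \emph{International Journal of Foundations of Computer Science}, 18(4), 2007.
\bibitem{ding} Z.~Ding, D.~Kifer, S.~M. Saghaian N.~E., T.~Steinke, Y.~Wang, Y.~Xiao, and D.~Zhang. The permute-and-flip mechanism is identical to report-noisy-max with exponential noise. arXiv:2105.07260, 2021.
\bibitem{gap} Z.~Ding, Y.~Wang, D.~Zhang, and D.~Kifer. Free gap information from the differentially private sparse vector and noisy max mechanisms. \emph{PVLDB}, 13(3), 2019.
\bibitem{dmns} C.~Dwork, F.~McSherry, K.~Nissim, and A.~Smith. Calibrating noise to sensitivity in private data analysis. In \emph{TCC}, 2006.
\bibitem{dr} C.~Dwork and A.~Roth. The algorithmic foundations of differential privacy. \emph{Foundations and Trends in Theoretical Computer Science}, 9(3--4), 2014.
\bibitem{lip} L.~Lipshitz. The diagonal of a D-finite power series is D-finite. \emph{Journal of Algebra}, 113(2):373--378, 1988.
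\bibitem{lyu} M.~Lyu, D.~Su, and N.~Li. Understanding the sparse vector technique for differential privacy. \emph{PVLDB}, 10(6), 2017.
\bibitem{mat} Y.~Matiyasevich. \emph{Hilbert's Tenth Problem}. MIT Press, 1993.
\bibitem{paf} R.~McKenna and D.~Sheldon. Permute-and-flip: A new mechanism for differentially private selection. In \emph{NeurIPS}, 2020.
\bibitem{mt} F.~McSherry and K.~Talwar. Mechanism design via differential privacy. In \emph{FOCS}, 2007.
\bibitem{sch} M.-P. Sch\"utzenberger. On the definition of a family of automata. \emph{Information and Control}, 4:245--270, 1961.
\bibitem{tzeng} W.-G. Tzeng. A polynomial-time algorithm for the equivalence of probabilistic automata. \emph{SIAM Journal on Computing}, 21(2):216--227, 1992.
\bibitem{checkdp} Y.~Wang, Z.~Ding, D.~Kifer, and D.~Zhang. CheckDP: An automated and integrated approach for proving differential privacy or finding precise counterexamples. In \emph{CCS}, 2020.
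\bibitem{weg} K.~Wegschaider. Computer generated proofs of binomial multi-sum identities. Diploma thesis, Johannes Kepler University Linz, 1997.
\bibitem{zeil} D.~Zeilberger. A holonomic systems approach to special functions identities. \emph{Journal of Computational and Applied Mathematics}, 32(3):321--368, 1990.
\end{thebibliography}
\end{document}
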